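\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Eg}{\mathcal E^g}
\newcommand{\Ht}{\mathbb H^2}
\newcommand{\St}{\mathcal S^2}
\newcommand{\Mt}{\mathcal M^2}
\newcommand{\one}{\mathbf 1}
\newcommand{\xl}{\xi^{\leftarrow}}
\newcommand{\xr}{\xi^{\rightarrow}}
\newcommand{\pl}{{}^{\Lambda}\!}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Non linear optimal stopping in the predictable and Meyer settings:\\ a necessary and sufficient condition for existence}
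\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal stopping under $g$-expectations over the stopping times of a Meyer $\sigma$-field, in a general filtration carrying a Brownian motion. Predictable and optional stopping are special cases. The reward $\xi$ has a square integrable supremum and no path regularity. In the first part we characterize the rewards for which an optimal time exists for every Lipschitz driver, every initial time and every square integrable terminal value above $\xi_T$. The criterion consists of an inequality between the one-sided envelopes of $\xi$ and an integral test $\int_0\Psi_\sigma(h)^2h^{-2}dh=\infty$ on its mean growth after certain stopping times $\sigma$. In the second part we draw consequences. The semicontinuity assumptions of the predictable existence theorem of Bouhadou and Ouknine (arXiv:1811.00695) are neither sufficient nor necessary. However, if $L^2(\F_T)$ is separable, the conclusion of that theorem holds for every ladlag, left upper semicontinuous predictable reward after a generic continuous function of time has been added to it.
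\end{abstract}

\noindent\textbf{Keywords:} optimal stopping, predictable stopping time, Meyer $\sigma$-field, reflected BSDE, $g$-expectation, integral test.

\section{Introduction}

Non linear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}. They were extended to general filtrations in \cite{EH,KP}. Reflected BSDEs \cite{EKPPQ} describe the value of a stopping problem in which the reward is evaluated by a $g$-expectation \cite{EQ}. For optional rewards, this description was obtained under right upper semicontinuity in \cite{GIOOQ} and without regularity in \cite{GIOQ}.

Bouhadou and Ouknine \cite{BO} considered an agent who may only stop at predictable times. For a ladlag predictable reward $\xi$ and a Lipschitz driver $g$, they solve a predictable reflected BSDE and study
\begin{equation}\label{problem}
\esssup_{\tau\ge S,\ \tau\text{ predictable}}\mathcal E^{p,g}_{S,\tau}(\xi_\tau).
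\end{equation}
Their main result on \eqref{problem} (Section 5 of the arXiv version, to which we refer throughout) assumes that
\begin{equation}\label{BOhyp}
\xi_-\le\xi\qquad\text{and}\qquad{}^p(\xi_+)\le\xi .
\end{equation}
It states that, for every $g$ and $S$, the solution $Y$ of the reflected equation is the value of \eqref{problem}, and that the largest predictable time $\tilde\tau(S)$ up to which $Y$ is an $\mathcal E^{p,g}$-martingale is optimal.

Recently, Elmansouri, Ouknine and Ouknine \cite{EOO} proved well-posedness and identified the value without any regularity of $\xi$, on an arbitrary Meyer $\sigma$-field $\Lambda$. They show that the value is attained by a \emph{divided} stopping time in the sense of El Karoui \cite{EK}. To obtain an ordinary optimal time they assume upper semicontinuity and, in addition, that this divided time is a $\Lambda$-stopping time. The latter is an assumption on the solution. Finding conditions on the reward itself is a difficulty already noted by El Karoui in the linear predictable case; see the accounts in \cite{BO,BO2}.

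In fact \eqref{BOhyp} does not settle the question. Let $\sigma\le T$ be a stopping time which is not predictable, and take
\begin{equation}\label{counter}
\xi\equiv0,\qquad g_t=\one_{\{t\le\sigma\}}-\one_{\{t>\sigma\}}.
\end{equation}
Then $\mathcal E^{p,g}_{0,\tau}(\xi_\tau)=E[\sigma-|\tau-\sigma|\mid\F_0]$. The predictable times $(\sigma+1/n)\wedge T$ approach the value $E[\sigma\mid\F_0]$, and no predictable time attains it. So the existence statement of \cite{BO} fails, even for the zero reward.

In this paper we determine the rewards for which it holds. We work on any Meyer $\sigma$-field $\Lambda$ and assume only that $\xi$ is $\Lambda$-measurable with $E\sup_t\xi_t^2<\infty$. Let $\xl$ and $\xr$ be the upper limits of $\xi$ from the left and from the right. For a stopping time $\sigma$, let $\Psi_\sigma(h)$ be the supremum of $E[\xi_\tau-\xr_\sigma]$ over the $\Lambda$-stopping times $\tau$ strictly after $\sigma$ with $E[\tau-\sigma]\le h$. Theorem \ref{main} shows that an optimal $\Lambda$-stopping time exists for every Lipschitz driver, every initial time and every square integrable terminal value $\zeta\ge\xi_T$ if and only if
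\begin{itemize}
\item[(L)] $\xl\le{}^p(\xi\vee\pl\xr)$ on $]0,T]$, and
\item[(R)] $\int_0^1\Psi_\sigma(h)^2h^{-2}\,dh=\infty$ for every stopping time $\sigma\le T$ which is not a $\Lambda$-stopping time or satisfies $P(\xr_\sigma>\xi_\sigma)>0$.
\end{itemize}
In that case we identify the smallest and the largest optimal times. If (L) holds at time $T$, it is enough to consider $\zeta=\xi_T$. In particular, under \eqref{BOhyp} the conclusion of \cite{BO} is true exactly when (R) holds.

Let us compare this with earlier work. In the optional case, the classical existence theorems \cite{EK,KQ,PePe,GIOOQ} assume $\xr\le\xi$ together with $\xl\le{}^p\xi$ or a stronger form of it. These assumptions imply (L) and (R), and the converse is false (Example \ref{ex2}). To our knowledge, Theorem \ref{main} is new in the optional case as well. In the predictable case, (R) requires the reward to rise fast enough after each time at which the agent cannot act. Thus roughness of the reward gives existence where smoothness does not. Our criterion concerns all drivers at once; it does not decide existence for one fixed driver.

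\medskip\noindent\textbf{Organisation of the paper.} Section \ref{prelim} contains notation and preliminary facts. Section \ref{rbsde} recalls the reflected BSDE and its link with the value. Section \ref{test} studies the integral test, and Section \ref{exist} proves the main theorem. Section \ref{add} makes the criterion explicit for a class of predictable rewards and proves generic existence. The Appendix contains a proof of the known results of Section \ref{rbsde}.

\section{Preliminaries and definitions}\label{prelim}

Fix $T>0$ and a filtration $(\F_t)_{t\in[0,T]}$ satisfying the usual conditions, with $\F_{0-}=\F_0$. It carries a Brownian motion $W$ of dimension $d\ge1$. Let $\Lambda$ be a Meyer $\sigma$-field, that is, a $\sigma$-field generated by c\`adl\`ag processes and lying between the predictable and optional $\sigma$-fields $\mathcal P$ and $\mathcal O$. Unless stated otherwise, stopping times take values in $[0,T]$. We write $\sigma_H$ for the time equal to $\sigma$ on $H$ and to $+\infty$ elsewhere.

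A \emph{$\Lambda$-time} is a stopping time, possibly infinite, whose graph belongs to $\Lambda$. We use the following notation.
\begin{itemize}
\item $\T$ is the set of $\Lambda$-times with values in $[0,T]$, and $\T_S=\{\tau\in\T:\tau\ge S\}$.
\item For any stopping time $\sigma$, $\T_{\sigma+}$ is the set of $\tau\in\T$ with $\tau>\sigma$ on $\{\sigma<T\}$ and $\tau=T$ on $\{\sigma=T\}$.
\item For $\tau\in\T$, $\G_\tau$ is the $\sigma$-field generated by the variables $X_\tau$, with $X$ $\Lambda$-measurable.
\item $\St$ is the space of $\Lambda$-measurable processes $X$ with $X^\star:=\sup_t|X_t|\in L^2$.
\item $\Ht$ is the space of predictable processes $f$ with $\|f\|^2:=E\int_0^T|f_t|^2dt<\infty$.
\item $\Mt$ is the space of square integrable c\`adl\`ag martingales starting from $0$.
\end{itemize}
For $\Lambda=\mathcal P$, the $\Lambda$-times are the predictable times and $\G_\tau=\F_{\tau-}$.

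We recall some facts due to Lenglart \cite{Len}; see \cite[Section 2]{BB}. Predictable times are $\Lambda$-times. The class of $\Lambda$-times is stable under finite minima and countable suprema. We have $\F_{\tau-}\subset\G_\tau\subset\F_\tau$, and $\tau_H$ is a $\Lambda$-time if and only if $H\in\G_\tau$. By the \emph{section theorem}, for $D\in\Lambda$ and $\varepsilon>0$ there is a $\Lambda$-time $\rho$ with graph in $D$ such that $P(\rho<\infty)$ is within $\varepsilon$ of the probability of the projection of $D$ on $\Omega$.

A measurable process $X$ with $X^\star\in L^2$ has a projection $\pl X\in\St$, characterized by $\pl X_\tau=E[X_\tau\mid\G_\tau]$ for $\tau\in\T$. For $\Lambda=\mathcal P$ it is written ${}^pX$. If $N$ is a square integrable martingale, then $\pl N$ is ladlag, with right limits $N$ and left limits $N_-$.

For a reward $\xi\in\St$, put
\[
\xl_t=\limsup_{s\uparrow t,\ s<t}\xi_s\quad(t>0),\qquad \xr_t=\limsup_{s\downarrow t,\ s>t}\xi_s\quad(t<T),\qquad\xr_T=\xi_T .
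\]
The process $\xl$ is predictable and $\xr$ is progressive \cite[IV.90]{DM}.

\begin{lemma}\label{basic}
Let $\sigma$ be a stopping time.
\begin{itemize}
\item[(i)] If $\tau,\tau'\in\T$ and $H\in\F_\sigma$ with $H\subset\{\sigma<\tau\wedge\tau'\}$, then $\tau\one_H+\tau'\one_{H^c}\in\T$.
\item[(ii)] There are $\sigma_k\in\T_{\sigma+}$ with $\sigma_k\to\sigma$ and $\xi_{\sigma_k}\to\xr_\sigma$, a.s.\ and in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $D=\,\rb\sigma_H,T\rb$ is predictable, and the graph in question is $(\lb\tau\rb\cap D)\cup(\lb\tau'\rb\setminus D)$.

(ii) The set $\{\sigma<t\le(\sigma+1/k)\wedge T,\ |\xi_t-\xr_\sigma|\le1/k\}$ belongs to $\Lambda$, and its projection is $\{\sigma<T\}$. Take a section $\rho_k$ with $P(\sigma<T,\rho_k=\infty)\le2^{-k}$, and put $\sigma_k=\rho_k\wedge T$. Conclude by the Borel--Cantelli lemma and dominated convergence.
\end{proof}

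\begin{definition}
A \emph{Lipschitz driver} is a $\mathcal P\otimes\mathcal B(\mathbb R^{1+d})$-measurable function $g(t,y,z)$, uniformly Lipschitz in $(y,z)$, with $g(\cdot,0,0)\in\Ht$. Let $S\le\tau$ be in $\T$ and $\chi\in L^2(\G_\tau)$. Let $(X,\pi,M')$ be the square integrable c\`adl\`ag solution (see \cite{EH,KP}) of
\begin{equation}\label{bsde}
X_t=\chi+\int_t^T\one_{\{s\le\tau\}}g(s,X_s,\pi_s)\,ds-\int_t^T\pi_s\,dW_s-(M'_T-M'_t),\qquad\langle M',W\rangle=0 .
\end{equation}
As in \cite{EOO}, we set $\Eg_{S,\tau}(\chi)=E[X_S\mid\G_S]$.
\end{definition}

For $\Lambda=\mathcal P$ this equals $X_{S-}$, which is the operator $\mathcal E^{p,g}_{S,\tau}$ of \cite{BO}. For a driver $f\in\Ht$ that does not depend on $(y,z)$, it equals $E[\chi+\int_S^\tau f_tdt\mid\G_S]$.

\section{Reflected BSDE and the value function}\label{rbsde}

\begin{definition}\label{defR}
A solution of the reflected BSDE with data $(g,\xi)$ is a quintuple $(Y,Z,M,A,B)$ with $Y,A,B\in\St$, $Z\in\Ht$, $M\in\Mt$ and $\langle M,W\rangle=0$, such that:
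\begin{itemize}
\item[(i)] $A$ is predictable, right-continuous and nondecreasing, with $A_0=0$; $B$ is right-continuous, nondecreasing and purely discontinuous, with $B_{0-}=0$ and $\Delta B_T=0$; $M_T$ is $\G_T$-measurable.
\item[(ii)] With $N=\int_0^\cdot Z\,dW+M$ and $K=A+B_-$, we have $Y\ge\xi$, $Y_T=\xi_T$, and
\[
Y_t=Y_0-\int_0^tg(s,Y_s,Z_s)\,ds+\pl N_t-K_t,\qquad 0\le t\le T.
\]
\item[(iii)] $\int_{]0,T]}(Y_{t-}-\xl_t)\,dA_t=0$ and $\sum_t(Y_t-\xi_t)\Delta B_t=0$ a.s.
\end{itemize}
\end{definition}

We put $Y_{T+}=Y_T$. For $\tau\in\T$ and for predictable $\theta>0$, (ii) gives
\begin{equation}\label{jumps}
\Delta B_\tau=Y_\tau-E[Y_{\tau+}\mid\G_\tau],\qquad\Delta A_\theta=Y_{\theta-}-E[Y_\theta\mid\F_{\theta-}].
\end{equation}
A time $\tau\in\T_S$ is called \emph{$S$-optimal} if it attains $\esssup_{\tau'\in\T_S}\Eg_{S,\tau'}(\xi_{\tau'})$.

\begin{theorem}\label{known}
Let $\xi\in\St$ and let $g$ be a Lipschitz driver. The reflected BSDE has a unique solution. For $S\in\T$,
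\[
Y_S=\esssup_{\tau\in\T_S}\Eg_{S,\tau}(\xi_\tau),\qquad E[Y_S]=\sup_{\tau\in\T_S}E[\Eg_{S,\tau}(\xi_\tau)] .
\]
For $\tau\in\T_S$, we have $\Eg_{S,\tau}(Y_\tau)=Y_S$ if and only if $K_\tau=K_S$. The time $\tau$ is $S$-optimal if and only if
\begin{equation}\label{crit}
Y_\tau=\xi_\tau\quad\text{and}\quad K_\tau=K_S\qquad\text{a.s.}
\end{equation}
\end{theorem}

This theorem is not new. Well-posedness and the value formula are in \cite{EOO}, following \cite{GIOQ,BO}, and \eqref{crit} is the usual optimality criterion. The Appendix gives a proof in the form used here.

\section{An integral test for the reward}\label{test}

\begin{definition}
For a stopping time $\sigma$ and $h>0$, let
\[
\Psi_\sigma(h)=\sup\big\{E[\xi_\tau-\xr_\sigma]:\ \tau\in\T_{\sigma+},\ E[\tau-\sigma]\le h\big\},\qquad I(\sigma)=\int_0^\infty\frac{\Psi_\sigma(h)^2}{h^2}\,dh .
\]
We say that $f\in\Ht$ \emph{dominates $\xi$ after $\sigma$} if
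\[
E[\xi_\tau-\xr_\sigma]\le E\int_\sigma^\tau f_t\,dt\qquad\text{for all }\tau\in\T_{\sigma+}.
\]
\end{definition}

The function $\Psi_\sigma$ is nondecreasing and bounded, and it is nonnegative by Lemma \ref{basic}(ii). So the finiteness of $I(\sigma)$ depends only on small values of $h$.

We need two elementary inequalities. The first is Hardy's:
\begin{equation}\label{hardy}
\int_0^\infty h^{-2}\Big(\int_0^hF(u)\,du\Big)^2dh\le4\int_0^\infty F(u)^2du .
\end{equation}
The second goes in the other direction. If $\psi\ge0$ is nondecreasing and $F_\psi(u)=2\psi(2u)/u$, then
\begin{equation}\label{antihardy}
\psi(h)\le\int_0^hF_\psi(u)\,du,\qquad\int_0^\infty F_\psi(u)^2du=8\int_0^\infty\frac{\psi(h)^2}{h^2}\,dh .
\end{equation}
For the inequality in \eqref{antihardy}, integrate over $[h/2,h]$ and use $2\log2\ge1$.

\begin{proposition}\label{wiener}
Some $f\in\Ht$ dominates $\xi$ after $\sigma$ if and only if $I(\sigma)<\infty$. More precisely, every such $f$ satisfies $\|f\|^2\ge I(\sigma)/4$, and if $I(\sigma)<\infty$ there is one with $\|f\|^2\le8I(\sigma)$.
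\end{proposition}

\begin{proof}
We may assume $P(\sigma<T)>0$. Let $f$ dominate $\xi$ after $\sigma$, and let $F$ be the decreasing rearrangement of $|f|$ with respect to $P\otimes dt$. The interval $\rb\sigma,\tau\rb$ has measure $E[\tau-\sigma]$. Hence $\Psi_\sigma(h)\le\int_0^hF$, and \eqref{hardy} gives $I(\sigma)\le4\|f\|^2$.

Conversely, suppose $I(\sigma)<\infty$. For $\tau\in\T_{\sigma+}$, put
\[
a(\tau)=E[\xi_\tau-\xr_\sigma],\qquad u_\tau=\one_{\rb\sigma,\tau\rb}\in\Ht .
\]
We claim that for all $\tau_1,\dots,\tau_n\in\T_{\sigma+}$,
\begin{equation}\label{MO}
\sum_ka(\tau_k)\le\sqrt{8I(\sigma)}\ \Big\|\sum_ku_{\tau_k}\Big\| .
\end{equation}
Rearrange the $\tau_k$ in increasing order for each $\omega$. The new times belong to $\T_{\sigma+}$, because this set is a lattice. Neither side of \eqref{MO} changes. So we may assume $\tau_1\le\dots\le\tau_n$. With $h_k=E[\tau_k-\sigma]>0$, we then have
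\[
\Big\|\sum_ku_{\tau_k}\Big\|^2=\sum_{j,k}h_j\wedge h_k=\int_0^\infty\Big(\sum_k\one_{[0,h_k]}(u)\Big)^2du .
\]
On the other hand, \eqref{antihardy} gives
\[
\sum_ka(\tau_k)\le\sum_k\Psi_\sigma(h_k)\le\int_0^\infty F_{\Psi_\sigma}(u)\sum_k\one_{[0,h_k]}(u)\,du .
\]
The Cauchy--Schwarz inequality proves \eqref{MO}.

Repetitions are allowed in \eqref{MO}. By homogeneity and continuity, it therefore extends to all finite combinations with nonnegative coefficients. We now use the Mazur--Orlicz theorem \cite{MO}: if $p$ is sublinear and $\sum\lambda_ia_i\le p(\sum\lambda_iu_i)$ for all finite nonnegative combinations, then some linear form $\ell\le p$ satisfies $\ell(u_i)\ge a_i$ for all $i$. Take $p=\sqrt{8I(\sigma)}\,\|\cdot\|$. The element $f\in\Ht$ representing $\ell$ has the required properties.
\end{proof}

\begin{lemma}\label{local}
Let $f$ dominate $\xi$ after $\sigma$. If $\tau\in\T$ and $H\in\F_\sigma$ with $H\subset\{\tau>\sigma\}$, then
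\[
E\Big[\one_H\Big(\xi_\tau-\xr_\sigma-\int_\sigma^\tau f_t\,dt\Big)\Big]\le0 .
\]
Consequently $I(\sigma_H\wedge T)<\infty$ for every $H\in\F_\sigma$.
\end{lemma}

\begin{proof}
Take $\sigma_k$ from Lemma \ref{basic}. Apply the definition to $\tau\one_H+\sigma_k\one_{H^c}\in\T_{\sigma+}$ and let $k\to\infty$. For arbitrary $H\in\F_\sigma$, the inequality applied to $H\cap\{\sigma<T\}$ shows that $f$ dominates $\xi$ after $\sigma_H\wedge T$.
\end{proof}

\section{Existence of optimal stopping times}\label{exist}

A \emph{terminal value} is a variable $\zeta\in L^2(\G_T)$ with $\zeta\ge\xi_T$. We write $\xi^\zeta$ for the reward equal to $\xi$ on $[0,T[$ and to $\zeta$ at $T$. Given the solution with data $(g,\xi^\zeta)$ and $S\in\T$, define the stopping times
\[
\underline\tau_S=\inf\{t\ge S:Y_t=\xi^\zeta_t\},\qquad\overline\tau_S=\inf\{t\ge S:K_t>K_S\}\wedge T .
\]
We consider two conditions on $\xi$.
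\begin{itemize}
\item[\textbf{(L)}] For every predictable time $\theta$ with values in $]0,T]$,
\[
\xl_\theta\le E\big[\,\xi_\theta\vee E[\xr_\theta\mid\G_\theta]\ \big|\ \F_{\theta-}\big]\quad\text{a.s.}
\]
\item[\textbf{(R)}] Every stopping time $\sigma$ with $I(\sigma)<\infty$ belongs to $\T$ and satisfies $\xr_\sigma\le\xi_\sigma$ a.s.
\end{itemize}
These are the conditions of the Introduction; for (L) this follows from the section theorem. For $\Lambda=\mathcal P$, (L) reads $\xl\le\xi\vee{}^p\xr$.

\begin{theorem}\label{main}
For $\xi\in\St$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] For every $f\in\Ht$ and every terminal value $\zeta$, the supremum of $E[\xi^\zeta_\tau+\int_0^\tau f_t\,dt]$ over $\tau\in\T$ is attained.
\item[(b)] For every Lipschitz driver $g$, every terminal value $\zeta$ and every $S\in\T$, the times $\underline\tau_S$ and $\overline\tau_S$ belong to $\T_S$. They are the smallest and the largest $S$-optimal times for $(g,\xi^\zeta)$.
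\item[(c)] Conditions (L) and (R) hold.
\end{itemize}
If the inequality in (L) holds for $\theta\equiv T$, these assertions are also equivalent to (a) restricted to $\zeta=\xi_T$.
\end{theorem}

\begin{remark}
By Theorem \ref{known}, when (b) holds and $\Lambda=\mathcal P$, the time $\overline\tau_S$ is the time $\tilde\tau(S)$ of \cite{BO}.
\end{remark}

Clearly (b) implies (a). We prove (c)$\Rightarrow$(b) and (a)$\Rightarrow$(c).

\subsection{The conditions are sufficient}

The two candidates are the classical ones \cite{EK,KQ}. The point is to prove that they are $\Lambda$-times at which $Y$ meets the reward.

\begin{proof}[Proof of (c)$\Rightarrow$(b)]
Fix $g,\zeta,S$, and put $f_t=g(t,Y_{t-},Z_t)$.

\emph{Step 1: $A$ is continuous.} Let $\theta>0$ be predictable. By \eqref{jumps} and $Y\ge\xi$, we have $Y_\theta\ge\xi_\theta\vee E[\xr_\theta\mid\G_\theta]$. So (L) gives $E[Y_\theta\mid\F_{\theta-}]\ge\xl_\theta$, and hence $\Delta A_\theta\le Y_{\theta-}-\xl_\theta$. Equality may hold only with both sides zero, and more precisely Definition \ref{defR}(iii) says that the right side vanishes on $\{\Delta A_\theta>0\}$. Thus $\Delta A_\theta=0$. Since $A$ is predictable, it is continuous. Therefore $K$ is left-continuous and $K_{\overline\tau_S}=K_S$.

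\emph{Step 2.} Let $\rho$ be a stopping time, and let $H\in\F_\rho$ satisfy
\[
H\subset\{\rho<T,\ \Delta B_\rho=0,\ Y_{\rho+}=\xr_\rho\}.
\]
We show that $\rho_H$ is a $\Lambda$-time and that $Y_\rho=\xi_\rho$ on $H$.

Put $\sigma=\rho_H\wedge T$ and take $\tau\in\T_{\sigma+}$. The event $H=\{\sigma<\tau\}$ belongs to $\F_\sigma\cap\F_{\tau-}$, so $E[\one_H(\pl N_\tau-N_\sigma)]=0$. As $K$ is nondecreasing,
\[
E[\xi_\tau-\xr_\sigma]\le E[\one_H(Y_\tau-Y_{\sigma+})]\le-E\int_\sigma^\tau f_t\,dt .
\]
Proposition \ref{wiener} gives $I(\sigma)<\infty$. By (R), $\sigma\in\T$ and $\xr_\sigma\le\xi_\sigma$. Then $H=\{\sigma<T\}\in\G_\sigma$, so $\rho_H=\sigma_H$ is a $\Lambda$-time. On $H$, \eqref{jumps} gives
\[
\xi_\sigma\le Y_\sigma=E[\xr_\sigma\mid\G_\sigma]\le\xi_\sigma .
\]

\emph{Step 3: the largest time.} Let $\rho=\overline\tau_S$ and $H=\{\rho<T,\ \Delta B_\rho=0\}$. On $H$, the measure $dA+dB$ charges every interval $]\rho,t[$ with $t>\rho$. By Definition \ref{defR}(iii), each such interval contains a point $s$ with $Y_s=\xi_s$ or $Y_{s-}=\xl_s$. Hence $\liminf_{s\downarrow\rho}(Y_s-\xi_s)=0$, that is, $Y_{\rho+}=\xr_\rho$. So Step 2 applies to $H$.

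On $H'=\{\Delta B_\rho>0\}$ we have $Y_\rho=\xi_\rho$. The graph of $\rho_{H'}$ is the set $\{t\ge S,\ K_t=K_S,\ \Delta B_t>0\}$, which belongs to $\Lambda$. Thus $\rho=\rho_H\wedge\rho_{H'}\wedge T$ belongs to $\T_S$, and $Y_\rho=\xi^\zeta_\rho$. By \eqref{crit}, $\overline\tau_S$ is $S$-optimal.

\emph{Step 4: the smallest time.} Let $\rho=\underline\tau_S$. By Step 3, $\rho\le\overline\tau_S$, so $K_\rho=K_S$. On $H=\{Y_\rho>\xi^\zeta_\rho\}$ we have $\rho<T$ and $\Delta B_\rho=0$. Moreover $Y_{\rho+}=\xr_\rho$ on $H$, because contact points accumulate at $\rho$ from the right. Step 2 forces $P(H)=0$. Hence $\lb\rho\rb=\{Y=\xi^\zeta\}\cap\lb S,\rho\rb$ belongs to $\Lambda$, and $\rho$ is $S$-optimal.

Finally, \eqref{crit} places every $S$-optimal time between $\underline\tau_S$ and $\overline\tau_S$.
\end{proof}

\subsection{The conditions are necessary}

In this subsection, \emph{data} means a pair $(f,\zeta)$ as in (a), and \emph{optimal} means attaining the supremum in (a). By Theorem \ref{known}, this is equivalent to \eqref{crit} with $S=0$ and reward $\xi^\zeta$.

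The next lemma makes the agent wait until a given predictable time, however the reward behaves before that time. The data are changed only on an event of small probability. The idea is to offer a sequence of lotteries, drawn by the Brownian motion, with a large prize that is almost never won.

\begin{lemma}\label{wait}
Let $\theta$ be a predictable time with values in $]0,T]$. Let $f\in\Ht$ vanish on $\lb0,\theta\rb$, and let $\delta\in\,]0,1]$. There are an event $G\in\F_{\theta-}$ with $P(G^c)<\delta$ and data $(f',\zeta)$ such that:
\begin{itemize}
\item[(i)] on $G$, we have $f'=f$ and $\zeta=\xi_T$;
\item[(ii)] every optimal time $\tau$ for $(f',\zeta)$ satisfies $\tau\ge\theta$.
\end{itemize}
If $\theta\le t_0$ for a constant $t_0<T$, one can take $\zeta=\xi_T$ everywhere.
\end{lemma}

\begin{proof}
\emph{Step 1: drawing a lottery.} Let $\rho<\theta$ be a stopping time and $p\in\,]0,1[$. We construct $C\in\F_{\theta-}$ with $P(C\mid\F_\rho)=p$. Let $j$ be the least integer with $\rho+1/j<\theta$, and put $U=W^1_{\rho+1/j}-W^1_\rho$. This variable is $\F_{\theta-}$-measurable. It always equals one of the variables $W^1_{(\rho+1/i)\wedge T}-W^1_\rho$, $i\ge1$. Given $\F_\rho$, each of these is Gaussian with positive variance. So the conditional distribution function $\Phi$ of $U$ given $\F_\rho$ is a.s.\ continuous. Take $C=\{\Phi(U)\le p\}$.

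\emph{Step 2: the prize.} Let $L$ be the $\Lambda$-projection of the martingale $E[\xl_\theta\mid\F_t]$, and put $D=(\xi-L)^+\in\St$. Since $\xl$ is predictable, $L_{\theta-}=\xl_\theta$. Hence $D_t\to0$ as $t\uparrow\theta$. By dominated convergence we can choose stopping times $0=\theta_0\le\theta_1\le\dots$, all smaller than $\theta$ and increasing to $\theta$, such that
\[
\Big\|\sup_{\theta_n\le t<\theta}D_t\Big\|_{L^2}\le2^{-n}\qquad(n\ge1).
\]
For $n\ge0$, put $c_n=2^{-n}+\sup_{\theta_n\le t\le\theta_{n+1}}D_t$ and $p_n=\delta2^{-n-2}$. The variable $c_n$ is $\F_{\theta_{n+1}}$-measurable. By Step 1, choose $C_n\in\F_{\theta-}$ with $P(C_n\mid\F_{\theta_{n+1}})=p_n$. Define
\[
\eta=\sum_{n\ge0}\frac{c_n}{p_n}\one_{C_n},\qquad G=\bigcap_{n\ge0}C_n^c .
\]
Then $P(G^c)\le\delta/2$ and $\eta=0$ on $G$. Also $\eta\in L^2(\F_{\theta-})$, since
\[
\|\eta\|_{L^2}\le\sum_n\|c_n\|_{L^2}\,p_n^{-1/2}<\infty .
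\]
Let $\tau\in\T$. On $\{\theta_n\le\tau<\theta_{n+1}\}$ we have $E[\eta\mid\F_\tau]\ge E[c_n\mid\F_\tau]>D_\tau$. As $\{\tau<\theta\}\in\G_\tau$, it follows that
\begin{equation}\label{prize}
E[\xl_\theta+\eta\mid\G_\tau]>L_\tau+D_\tau\ge\xi_\tau\qquad\text{on }\{\tau<\theta\}.
\end{equation}

\emph{Step 3: paying the prize.} Put $\kappa=\one_{G^c}\big(\eta+|\xl_\theta|+E[\,|\xi_T|\mid\F_{\theta-}]\big)$. Take $f'=\one_Gf$ and $\zeta=\xi_T+\kappa$. If $\theta\le t_0<T$, take instead
\[
f'=\one_Gf+\frac{\kappa}{T-\theta}\one_{\rb\theta,T\rb},\qquad\zeta=\xi_T .
\]
In both cases $f'\in\Ht$ and (i) holds. Let $Y$ be the corresponding solution. On $G$ we have $Y_{\theta-}\ge\xl_\theta=\xl_\theta+\eta$. On $G^c$, use \eqref{jumps} and the possibility of stopping at $T$ to get
\[
Y_{\theta-}\ge E[Y_\theta\mid\F_{\theta-}]\ge E[\xi_T+\kappa\mid\F_{\theta-}]\ge\xl_\theta+\eta .
\]
Since $f'$ vanishes on $\lb0,\theta\rb$, the equation gives $Y_\tau\ge E[Y_{\theta-}\mid\G_\tau]$ on $\{\tau<\theta\}$. By \eqref{prize}, $Y_\tau>\xi_\tau$ on this event. Now (ii) follows from \eqref{crit}.
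\end{proof}

\begin{proof}[Proof that (a), restricted to $\zeta=\xi_T$, implies (R)]
Let $I(\sigma)<\infty$. By Proposition \ref{wiener}, some $f^0\in\Ht$ dominates $\xi$ after $\sigma$. Put $f=-(f^0+1)\one_{\rb\sigma,T\rb}$, and take $\sigma_k$ from Lemma \ref{basic}.

\emph{Step 1: the agent does not go beyond $\sigma$.} Let $G\in\F_\sigma$, and let $f'\in\Ht$ agree with $f$ on $\rb\sigma_G,T\rb$. We show that every optimal $\tau$ for $(f',\xi_T)$ satisfies $\tau\le\sigma$ on $G$.

Put $H=G\cap\{\tau>\sigma\}\in\F_\sigma$. Compare $\tau$ with $\sigma_k\one_H+\tau\one_{H^c}\in\T$ and let $k\to\infty$. This gives
\[
E\Big[\one_H\Big(\xi_\tau-\xr_\sigma-\int_\sigma^\tau(f^0_t+1)\,dt\Big)\Big]\ge0 .
\]
By Lemma \ref{local}, $E[\one_H(\tau-\sigma)]\le0$. Hence $P(H)=0$.

\emph{Step 2: $\sigma\in\T$.} Let $\tau_n$ be optimal for $(f+n\one_{\lb0,\sigma\rb},\xi_T)$. By Step 1, $\tau_n\le\sigma$. Comparing with $\sigma_k$ and letting $k\to\infty$ gives $E[\xi_{\tau_n}+n\tau_n]\ge E[\xr_\sigma+n\sigma]$. Hence
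\[
E[\sigma-\tau_n]\le2E[\xi^\star]/n .
\]
Therefore $\sigma=\sup_n\tau_n$ a.s., and $\sigma\in\T$.

\emph{Step 3: $\xr_\sigma\le\xi_\sigma$.} Suppose that $J=\{\xr_\sigma>\xi_\sigma\}$ has positive probability. By Lemma \ref{local}, we may replace $\sigma$ by $\sigma_J\wedge T$ and apply Steps 1 and 2 to this new time. So we may assume $J=\{\sigma<T\}\in\G_\sigma$. For any data, \eqref{jumps} gives
\[
Y_\sigma\ge E[\xr_\sigma\mid\G_\sigma]>\xi_\sigma\qquad\text{on }J .
\]
By \eqref{crit}, every optimal time $\tau$, for any data, then satisfies
\begin{equation}\label{never}
P(\tau=\sigma<T)=0 .
\end{equation}
In particular, the times of Step 2 satisfy $\tau_n<\sigma$ on $J$. So the times $(\tau_1\vee\dots\vee\tau_n)\wedge(T-T/n)$ are smaller than $\sigma$ and increase to $\sigma$. Thus $\sigma$ is positive and predictable.

Choose $t_0<T$ with $\delta:=P(\sigma\le t_0)>0$. Apply Lemma \ref{wait} to $\theta=\sigma\wedge t_0$, $f$ and $\delta$. It provides $G\in\F_{\theta-}\subset\F_\sigma$ and data $(f',\xi_T)$. An optimal time $\tau$ for these data satisfies $\tau\ge\theta$, and $\tau\le\sigma$ on $G$ by Step 1. Hence $\tau=\sigma$ on $G\cap\{\sigma\le t_0\}$. This event has positive probability, which contradicts \eqref{never}.
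\end{proof}

\begin{proof}[Proof that (a) implies (L), and end of the proof of Theorem \ref{main}]
Suppose that (L) fails. By the predictable section theorem, it fails for a time $\theta$ such that either $\theta\equiv T$, or $0<\theta\le t_0$ for a constant $t_0<T$. Put
\[
\mu_n=\sup_{\theta<t\le T}\big(\xi_t-n(t-\theta)\big),
\]
with $\mu_n=\xi_T$ if $\theta\equiv T$. Then $|\mu_n|\le\xi^\star$ and $\mu_n\downarrow\xr_\theta$. So for some $n$ the event
\[
J=\Big\{\xl_\theta>E\big[\xi_\theta\vee E[\mu_n\mid\G_\theta]\ \big|\ \F_{\theta-}\big]\Big\}
\]
has positive probability. Apply Lemma \ref{wait} with $f=-n\one_{\rb\theta,T\rb}$ and $\delta=P(J)$, and consider the solution for the resulting data.

For $\tau\in\T_\theta$ we have $\{\tau=\theta\}\in\G_\theta$. Hence
\[
E[\xi_\tau-n(\tau-\theta)\mid\G_\theta]\le\xi_\theta\vee E[\mu_n\mid\G_\theta].
\]
By the value formula and Lemma \ref{wait}(i), $Y_\theta$ satisfies the same bound on $G\in\F_{\theta-}$. Therefore, on $G\cap J$,
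\[
\Delta A_\theta\ge\xl_\theta-E[Y_\theta\mid\F_{\theta-}]>0 .
\]
An optimal time satisfies $\tau\ge\theta$, so $K_\tau\ge A_\theta>0$ on $G\cap J$. This event has positive probability, which contradicts \eqref{crit}.

A terminal value other than $\xi_T$ was needed only in the case $\theta\equiv T$. This proves the last assertion of the theorem.
\end{proof}

\section{Some additional results: explicit criteria and generic existence}\label{add}

We use the following standard fact.

\begin{lemma}\label{avoid}
If $\Delta N_\sigma=0$ a.s.\ on $\{0<\sigma<T\}$ for every $N\in\Mt$, then the stopping time $\sigma$ is predictable.
\end{lemma}

\begin{proof}
Let $H=\{0<\sigma<T\}$, and let $C$ be the compensator of $V=\one_{\lb\sigma_H,T\rb}$. Since $V-C\in\Mt$, we have $\Delta C_\sigma=1$ on $H$. As $E[C_T]=P(H)$, this forces $C=V$. So $\sigma_H$ is predictable, and hence so is $\sigma$.
\end{proof}

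For $\phi\in C[0,T]$ and $t<T$, put
\[
m(t,h)=\max_{t\le s\le(t+h)\wedge T}\phi(s)-\phi(t),\qquad i(t)=\int_0^\infty\frac{m(t,h)^2}{h^2}\,dh,\qquad Q_\phi=\{t<T:i(t)<\infty\}.
\]

\begin{corollary}\label{explicit}
Let $\Lambda=\mathcal P$ and
\[
\xi_t=\phi(t)+N_{t-}+\int_0^tb_s\,ds,\qquad\phi\in C[0,T],\quad N\in\Mt,\quad b\in\Ht .
\]
An optimal predictable time in \eqref{problem} exists for every Lipschitz driver and every $S$ if and only if every martingale in $\Mt$ has a.s.\ no jump in $Q_\phi$.
\end{corollary}

\begin{proof}
The reward is left-continuous, so (L) holds. By Theorem \ref{main}, it remains to examine (R). For $\tau\in\T$ and $H\in\F_\sigma$ with $H\subset\{\tau>\sigma\}$, the martingale term has zero mean, so
\begin{equation}\label{incr}
E[\one_H(\xi_\tau-\xr_\sigma)]=E\Big[\one_H\Big(\phi(\tau)-\phi(\sigma)+\int_\sigma^\tau b_s\,ds\Big)\Big].
\end{equation}

Assume that no martingale jumps in $Q_\phi$, and let $f$ dominate $\xi$ after $\sigma$. Extend $f$ and $b$ by $0$ after $T$. Let $\gamma_u$ be a jointly measurable version of $E[(|f|+|b|)_{\sigma+u}\mid\F_\sigma]$. Then $E\int_0^\infty\gamma_u^2du<\infty$. Apply Lemma \ref{local} and \eqref{incr} to $\tau=(\sigma+r)\wedge T$, for rational $r>0$. Since $\tau$ is $\F_\sigma$-measurable, we get $\phi(\tau)-\phi(\sigma)\le\int_0^r\gamma_udu$ a.s. Hence, on $\{\sigma<T\}$,
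\[
m(\sigma,h)\le\int_0^h\gamma_u\,du\qquad\text{for all }h>0 .
\]
By \eqref{hardy}, $\sigma\in Q_\phi$ on $\{\sigma<T\}$. Lemma \ref{avoid} shows that $\sigma$ is predictable. Also $\xr_\sigma-\xi_\sigma=\Delta N_\sigma\one_{\{\sigma<T\}}=0$. So (R) holds.

Conversely, suppose that some $N'\in\Mt$ jumps in $Q_\phi$ with positive probability. Change the sign of $N'$ if needed. The optional section theorem gives a constant $c$ and a stopping time $\sigma$ with $P(\sigma<T)>0$ such that $\Delta N'_\sigma>0$ and $i(\sigma)\le c$ on $\{\sigma<T\}$. This time is not predictable, since $E[\Delta N'_\sigma\one_{\{\sigma<T\}}]>0$. By \eqref{antihardy} and \eqref{incr}, the process
\[
f_t=\big(|b_t|+F_{m(\sigma,\cdot)}(t-\sigma)\big)\one_{\{t>\sigma\}}
\]
belongs to $\Ht$ and dominates $\xi$ after $\sigma$. So (R) fails.
\end{proof}

\begin{example}\label{ex1}
All the rewards of Corollary \ref{explicit} satisfy \eqref{BOhyp}.
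\begin{itemize}
\item[(i)] If $\phi$ is H\"older continuous with exponent greater than $1/2$, then $Q_\phi=[0,T[$. Existence for all drivers then holds only when all martingales in $\Mt$ are continuous on $[0,T[$.
\item[(ii)] Let the filtration be generated by $W$ and an independent Poisson process. Martingales jump only at the Poisson times. So existence for all drivers holds if and only if $Q_\phi$ has Lebesgue measure zero.
\item[(iii)] Let the filtration be generated by $W$ and an independent fair coin revealed at $t_0\in\,]0,T[$. It is not quasi-left continuous, and martingales jump only at $t_0$. Suppose that $\phi(t_0+h)-\phi(t_0)=\sqrt h\,|\log h|^{-\alpha}$ for small $h>0$. Then existence for all drivers holds if and only if $\alpha\le1/2$.
\end{itemize}
\end{example}

\begin{example}\label{ex2}
Take the Brownian filtration, so that $\mathcal P=\mathcal O$. Fix $t_0\in\,]0,T[$ and let
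\[
\xi_t=\sqrt{(t-t_0)^+}-\one_{\{t=t_0\}} .
\]
This reward is upper semicontinuous from neither side, and it violates both parts of \eqref{BOhyp}. Condition (L) holds because $\xl=\xr$ on $]0,T]$. For (R), let $\sigma$ be such that $H=\{\sigma=t_0\}$ has positive probability. Then $\Psi_{\sigma_H\wedge T}(h)\ge P(H)\sqrt h$ for small $h$. So $I(\sigma)=\infty$ by Lemma \ref{local}. Thus (R) holds, and optimal times exist for all drivers.
\end{example}

Our last result shows that the obstruction in \eqref{counter} can be removed by an arbitrarily small deterministic change of the reward, the same for all drivers. The Baire argument is in the spirit of the variational principle of \cite{DGZ}.

\begin{corollary}\label{generic}
Assume that $L^2(\F_T)$ is separable. Let $\xi\in\St$ be ladlag and satisfy (L); this is the case if $\Lambda=\mathcal P$ and $\xi_-\le\xi$. Then there is a dense $G_\delta$ set of functions $\phi\in C[0,T]$ for which the reward $\xi+\phi$ satisfies assertion (b) of Theorem \ref{main}.
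\end{corollary}

\begin{proof}
Write $\xi^\phi=\xi+\phi$. Every $\xi^\phi$ satisfies (L), so we only need (R). Take a dense sequence in $\Mt$. Choose stopping times $\rho_k$ whose graphs cover, on $[0,T[$, the jumps of these martingales and the set $\{\xi_+\ne\xi\}$. By Doob's inequality, these graphs cover the jumps on $[0,T[$ of every martingale in $\Mt$.

Fix $\rho=\rho_k$ and $n\ge1$. Let $O_{k,n}$ be the set of $\phi$ for which there are $h\in\,]0,1/n[$ and $\tau\in\T_{\rho+}$ with $\tau\le\rho+h$ and
\begin{equation}\label{open}
P\big(\rho<T,\ E[\xi^\phi_\tau-\xi^\phi_{\rho+}\mid\F_\rho]\le\sqrt h\,\big)<1/n .
\end{equation}
Replacing $\phi$ by $\phi'$ changes the conditional expectation by at most $2\|\phi-\phi'\|_\infty$. So $O_{k,n}$ is open.

To see that it is dense, fix $\phi$ and $\varepsilon>0$. On $\{\rho<T\}$, the variable
\[
r_h=E\Big[\sup_{\rho<t\le(\rho+h)\wedge T}|\xi^\phi_t-\xi^\phi_{\rho+}|\ \Big|\ \F_\rho\Big]
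\]
tends to $0$ in $L^1$ as $h\to0$. Choose $h<\min(1/n,\varepsilon^2/4)$ with $P(\rho<T,\ r_h\ge\varepsilon/2)<1/(2n)$. Choose a grid $0=t_0<t_1<\dots<t_j=T$ of mesh at most $h$ such that $t_1,\dots,t_{j-1}$ are not atoms of the law of $\rho$. There is a continuous function $\chi:[0,T]\to[0,1]$, equal to $1$ at $t_1,\dots,t_j$, with $P(\rho<T,\ \chi(\rho)>0)<1/(2n)$.

Let $\tau$ be the first grid point strictly after $\rho$, with $\tau=T$ on $\{\rho=T\}$. This time is predictable. On $\{\rho<T,\ \chi(\rho)=0,\ r_h<\varepsilon/2\}$,
\[
E[\xi^{\phi+\varepsilon\chi}_\tau-\xi^{\phi+\varepsilon\chi}_{\rho+}\mid\F_\rho]\ge\varepsilon-r_h>\sqrt h .
\]
Hence $\phi+\varepsilon\chi\in O_{k,n}$. By Baire's theorem, $\bigcap_{k,n}O_{k,n}$ is a dense $G_\delta$ set.

Let $\phi$ belong to this set, and let $f$ dominate $\xi^\phi$ after a stopping time $\sigma$. Fix $\rho=\rho_k$ and put $H=\{\sigma=\rho<T\}$. On $H$, the $\sigma$-fields $\F_\sigma$ and $\F_\rho$ agree. For $h$ and $\tau$ as in \eqref{open}, Lemma \ref{local} and the Cauchy--Schwarz inequality give, on $H$,
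\[
E[\xi^\phi_\tau-\xi^\phi_{\rho+}\mid\F_\rho]\le\sqrt h\ E\Big[\int_\rho^{(\rho+1/n)\wedge T}f_t^2\,dt\ \Big|\ \F_\rho\Big]^{1/2}.
\]
By \eqref{open} and Markov's inequality,
\[
P(H)\le\frac1n+E\int_\rho^{(\rho+1/n)\wedge T}f_t^2\,dt\ \longrightarrow\ 0\qquad(n\to\infty).
\]
So $\sigma$ avoids every $\rho_k$ before $T$. By Lemma \ref{avoid}, $\sigma$ is predictable. Moreover $\xi^\phi_{\sigma+}=\xi^\phi_\sigma$ on $\{\sigma<T\}$. Thus $\xi^\phi$ satisfies (R).
\end{proof}

\section{Appendix: proof of Theorem \ref{known}}

We follow the scheme of \cite{GIOQ,BO,EOO}. We use the following result of El Karoui \cite{EK}; see \cite[Theorem 2.29 and Propositions 2.26, 2.28, 2.31]{BB}. For $X\in\St$, there is a ladlag $\Lambda$-measurable process $U$ with
\[
U_S=\esssup_{\tau\in\T_S}E[X_\tau\mid\G_S],\qquad S\in\T .
\]
It has a unique decomposition $U=U_0+\pl N-A-B_-$. Here $N$ is a martingale with $N_0=0$ and $N_T$ $\G_T$-measurable, and $A,B$ are integrable, $\Lambda$-measurable and as in Definition \ref{defR}(i). Moreover $\Delta A=U_--{}^pU$ and $\Delta B=U-\pl(U_+)$. The references treat nonnegative processes on $[0,\infty]$. To reduce to that case, freeze $X$ after $T$ and add the $\Lambda$-projection of $X^\star$.

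\medskip\emph{Step 1: existence for a driver $f\in\Ht$.} Take $X=\xi+\int_0^\cdot f$ and $Y=U-\int_0^\cdot f$. Since $|U|\le\pl(X^\star)$, we have $U\in\St$. The formulas for the jumps then show that $\sup_t\Delta(A+B)_t\in L^2$. For every stopping time $\rho$,
\[
E[(A+B)_T-(A+B)_{\rho-}\mid\F_\rho]\le E\big[2U^\star+\sup_t\Delta(A+B)_t\ \big|\ \F_\rho\big].
\]
The Garsia--Neveu lemma \cite[VI.99]{DM} gives $A_T+B_T\in L^2$. Hence $N\in\Mt$, and its orthogonal decomposition defines $Z$ and $M$.

For $\tau\in\T_S$, put $R_S(\tau)=Y_\tau-\xi_\tau+K_\tau-K_S\ge0$. Then
\[
E[R_S(\tau)\mid\G_S]=U_S-E[X_\tau\mid\G_S].
\]
The family defining $U_S$ is directed upwards. So there are $\tau_n\in\T_S$ with
\begin{equation}\label{regret}
R_S(\tau_n)\to0\quad\text{a.s.\ and, by domination, in }L^2 .
\end{equation}
On $\{\Delta B_S>0\}$ we have $K_t-K_S\ge\Delta B_S$ for all $t>S$, so \eqref{regret} forces $Y_S=\xi_S$. By the section theorem, this is the condition on $B$ in Definition \ref{defR}(iii).

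Now fix $\omega$ such that \eqref{regret} holds for all rational $S$. If $Y_{t-}>\xl_t$, then $Y-\xi$ is bounded away from $0$ on $[r,t[$ for some rational $r<t$. By \eqref{regret} with $S=r$, we get $K_t=K_r$, so $A$ is constant on $[r,t]$. The set of such $t$ is $dA$-null. This is the condition on $A$.

\medskip\emph{Step 2: a priori estimate.} Take two solutions with the same reward and with drivers $f^1,f^2\in\Ht$. Denote differences by a tilde. Definition \ref{defR}(iii) gives $\tilde Y_-\,d\tilde A\le0$ and $\tilde Y\Delta\tilde B\le0$. The process
\[
V=\tilde Y_+=\tilde Y_0-\int_0^\cdot\tilde f+\tilde N-\tilde A-\tilde B
\]
is a c\`adl\`ag semimartingale with $V_T=0$. Put $V_{0-}=\tilde Y_{0-}=\tilde Y_0$, and write $\|\cdot\|_\beta$ for the norm of $\Ht$ with weight $e^{\beta t}$. It\^o's formula for $e^{\beta t}V_t^2$ gives
\[
\beta\|\tilde Y\|_\beta^2+\|\tilde Z\|_\beta^2+E\sum_{0\le t\le T}e^{\beta t}\big((\Delta V_t)^2-2\tilde Y_{t-}\Delta\tilde B_t\big)\le2\|\tilde Y\|_\beta\|\tilde f\|_\beta .
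\]
The expectation of the sum is nonnegative. Indeed, the jumps of $\tilde B$ are exhausted by $\Lambda$-times with disjoint graphs. At such a time $\tau$, put $a=\tilde Y_\tau-\tilde Y_{\tau-}$ and $b=\Delta\tilde B_\tau$. By \eqref{jumps}, $E[\Delta V_\tau\mid\G_\tau]=a-b$. Jensen's inequality gives
\[
E[(\Delta V_\tau)^2\mid\G_\tau]-2\tilde Y_{\tau-}b\ge(a-b)^2+2ab-2\tilde Y_\tau b\ge0 .
\]
For $\beta>1$ we conclude that
\begin{equation}\label{apriori}
\|\tilde Y\|_\beta^2+\|\tilde Z\|_\beta^2\le(\beta-1)^{-1}\|\tilde f\|_\beta^2 .
\end{equation}
If $f^1=f^2$, then $\tilde Y_+=0$. By \eqref{jumps} and Definition \ref{defR}(iii), each solution satisfies $Y_\tau=\xi_\tau\vee E[Y_{\tau+}\mid\G_\tau]$. So $\tilde Y=0$, and the other components coincide by uniqueness of the decomposition.

For a Lipschitz driver $g$, map $(y,z)\in\Ht\times\Ht$ to the pair $(Y_-,Z)$ associated with $g(\cdot,y,z)$. By \eqref{apriori}, this map is a contraction for large $\beta$. This proves existence and uniqueness. The solution is that of Step 1 for $f=g(\cdot,Y_-,Z)$, so \eqref{regret} holds for it.

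\medskip\emph{Step 3: the value and the criterion.} We use a gap formula, as in \cite{EOO}. Let $\tau\in\T_S$ and $\chi\in L^2(\G_\tau)$ with $\chi\le Y_\tau$. Let $X$ solve \eqref{bsde}. Put $V_t=Y_{t+}$ for $t<\tau$ and $V_t=Y_\tau$ for $t\ge\tau$, and let $C_t=K_{t+}\wedge K_\tau$. Then
\[
V_t=Y_0-\int_0^{t\wedge\tau}f_s\,ds+N'_t-C_t,\qquad N'_t=N_{t\wedge\tau}-(N_\tau-\pl N_\tau)\one_{\{t\ge\tau\}} .
\]
The single jump term is a martingale orthogonal to $W$, because $E[N_\tau-\pl N_\tau\mid\F_{\tau-}]=0$. In particular $Y_S=E[V_S+C_S-K_S\mid\G_S]$.

On $\rb S,\tau\rb$, write
\[
g(t,V_{t-},Z_t)-g(t,X_{t-},\pi_t)=\alpha_t(V_{t-}-X_{t-})+\gamma_t\cdot(Z_t-\pi_t),
\]
with $\alpha$ and $\gamma$ predictable and bounded in terms of the Lipschitz constant. Let $\Gamma>0$ solve $d\Gamma=\Gamma(\alpha\,dt+\gamma\,dW)$ on $[S,\tau]$ with $\Gamma_S=1$. The $L^2$ norm of $\sup\Gamma$ is bounded independently of $\tau$ and $\chi$. Integration by parts in $\Gamma(V-X)$ gives
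\[
Y_S-\Eg_{S,\tau}(\chi)=E\Big[\Gamma_\tau(Y_\tau-\chi)+\int_{]S,\tau]}\Gamma_t\,dC_t+C_S-K_S\ \Big|\ \G_S\Big].
\]
With $R=Y_\tau-\chi+K_\tau-K_S\ge0$, it follows that
\[
E[R\inf\Gamma\mid\G_S]\le Y_S-\Eg_{S,\tau}(\chi)\le E[R\sup\Gamma\mid\G_S].
\]
Take $\chi=\xi_\tau$. The lower bound gives $Y_S\ge\Eg_{S,\tau}(\xi_\tau)$, and the upper bound together with \eqref{regret} gives both formulas for the value. The two bounds also show that $\Eg_{S,\tau}(\chi)=Y_S$ if and only if $R=0$. With $\chi=Y_\tau$ and $\chi=\xi_\tau$, this gives the remaining assertions. \qed

\end{document}
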